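\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Dimension of the intervention times in singular mean-field regime-switching optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum principle for singular stochastic control says that an optimal control acts only on the contact set, where a switching function vanishes. It says neither how large this set is nor how much control is used on it. We study both questions for mean-field regime-switching diffusions in any dimension. The data are smooth and time-homogeneous, the noise is uniformly nondegenerate, the costs are quadratically coercive, and the regular control enters the generator and the running cost additively.

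Without any convexity, we prove that the contact times at which the switching function has nonzero drift form a set of Hausdorff dimension at most $1/2$. The bound extends to the whole contact set in two cases: one regime with real-analytic or generic data, and any number of regimes with linear dynamics and convex costs, the running cost having positive definite Hessian in the state. In both cases every optimal singular control is singular with respect to Lebesgue measure. The exponent $1/2$ is sharp, and singularity can fail for data that are merely smooth.

We also express the continuous part of the singular control, weighted by that drift, through the adjoint processes. For a scalar state with uncontrolled volatility and a twice continuously differentiable minimised Hamiltonian, this is a local time formula. We apply the results to a model of inter-bank lending.
\end{abstract}

\section{Introduction}

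In singular stochastic control the state is displaced by an increasing process, at a cost proportional to the displacement. The name comes from solvable examples, in which the optimal process is the local time of a reflected diffusion \cite{BSW,KS}. The formulation itself does not force this behaviour. Absolutely continuous controls are admissible, and without noise they are often optimal: these are the singular arcs of deterministic control. So it is natural to ask whether optimal singular controls are in fact singular, and whether in general they resemble local times.

The maximum principle leaves these questions open. It was established for singular controls by Cadenillas and Haussmann \cite{CH}, and combined with Peng's second-order method \cite{Peng} by Bahlali and Mezerdi \cite{BM}. A recent infinite-dimensional version is due to Hu, Liu and Tang \cite{HLT}. Our starting point is the paper of Ganet Som\'e and Korveh \cite{SK}, which treats systems with regime switching and a mean-field term $\E[\varphi(X(t))]$. Their introduction describes singular controls as singular with respect to Lebesgue measure, but their admissible class does not require this. In their inter-bank application the regular control is a function of the state and the adjoint process. The singular control is described only by a complementarity condition: a switching function $\Psi$ has a sign, and control is used only when $\Psi=0$.

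More is known when the optimal control can be identified with a reflection. Soner and Shreve \cite{SS} did this for planar Brownian motion by proving that the free boundary is regular. Kruk \cite{Kruk} and Dianetti and Ferrari \cite{DF} obtained generalised Skorokhod characterisations in higher dimensions. Chen and Qian \cite{CQ} proved $C^{2,\alpha}$ regularity of the value function for a class of stationary problems, with Lipschitz free boundaries away from corners. Amato, Cannerozzi and Ferrari \cite{ACF} found the free boundary of a scalar mean-field monotone follower problem. All these works use convexity. Without it, boundaries can repel as well as reflect, and the value function need not be $C^2$ \cite{DFM}. The nonconvex results surveyed in \cite[Section 1.1]{DF} concern particular models.

In this paper we work along the optimal trajectory and use no information about the free boundary. Let $(p,q)$ be the first-order adjoint pair, and let $A$ be the drift of $\Psi$ between changes of regime. We assume smooth time-homogeneous data, uniformly nondegenerate noise, quadratically coercive costs, and additive dependence on the regular control (Assumption \ref{ass:main}). We prove the following for every optimal control.
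\begin{enumerate}
\item The integrand $q$ equals $P\sigma$, where $\sigma$ is the volatility and $P$ is a symmetric matrix \emph{semimartingale}. At every contact time, $P$ annihilates the direction of control (Theorem \ref{thm:structure}).
\item The set $\{\Psi=0,\ A\neq0\}$ has Hausdorff dimension at most $1/2$. The same is true of the whole set $\{\Psi=0\}$ in two cases. The first is that of one regime and data of finite type. This includes all real-analytic data and generic smooth data, with no convexity. The second is that of linear dynamics and convex costs, the running cost having positive definite Hessian in the state, with any number of regimes (Theorem \ref{thm:dim}).
\item The continuous part of the singular control, weighted by $A$, is given by a formula in $p$ and $P$. Suppose that the state is scalar, the volatility is uncontrolled and the minimised Hamiltonian is $C^2$. Then the formula involves only local times of $q$, and the weighted measure has dimension exactly $1/2$ unless it is zero (Theorem \ref{thm:formula}).
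\end{enumerate}
We know of no earlier dimension bound, or formula of this kind, for a general class of nonconvex problems, even without mean-field terms and regimes.

The reason for the exponent $1/2$ is short. Between two zeros of $\Psi$ at distance $\delta$, the martingale part of $\Psi$ must cancel a drift of order $\delta$. Its integrand must therefore reach size about $\sqrt\delta$. By the first result, this integrand is comparable to a semimartingale that vanishes at both zeros. By Doob's upcrossing inequality, a semimartingale makes at most about $\delta^{-1/2}$ such excursions.

Several ingredients are adapted from elsewhere. Freezing the mean-field term is the passage from mean-field control to a potential game \cite{LL,HS}. Semiconcavity and the relation between adjoint processes and the value function are classical \cite{YZ}. The submartingale behind the first result is a probabilistic form of the fact that second derivatives of solutions of Bellman equations are subsolutions. The crossing argument is in the spirit of Caffarelli's estimate for the measure of a free boundary \cite{Caf}. The third result is a stochastic form of conservation of the Hamiltonian. We also use a truncation argument of Boccardo and Murat \cite{BoM}.

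Section \ref{sec:model} describes the model. Section \ref{sec:main} states and proves the main results. Section \ref{sec:app} treats the inter-bank problem, and Section \ref{sec:concl} concludes. The auxiliary lemmas are proved in Appendix \ref{sec:aux}.

\section{The mean-field regime-switching model and the control problem}\label{sec:model}

Fix $T>0$. Let $B$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\{1,\dots,D\}$, with generator $(\zeta_{ij})$ and a fixed initial state. We use the augmented filtration $\{\mathcal F_t\}$ generated by $B$ and $\alpha$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Let $\tilde\Phi_j$ be the compensated number of jumps of $\alpha$ into $j$. Every local martingale is a constant plus stochastic integrals with respect to $B$ and the $\tilde\Phi_j$.

Subscripts $t,x,y$ on functions denote derivatives, and $\partial_G$ is the derivative in $x$ in the direction $G$. We write $M:N=\operatorname{tr}(M^\top N)$ and put the arguments of multilinear maps in square brackets. Hausdorff dimension is denoted by $\dim$. Positive constants $c,C$ may change from line to line. Let $U$ be a nonempty closed subset of a Euclidean space.

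\begin{definition}
An admissible control is a pair $(u,\xi)$, where $u$ is progressively measurable with values in $U$, and $\xi=(\xi^1,\dots,\xi^k)$ is adapted and c\`adl\`ag with nondecreasing components. We require $\xi(0-)=0$ and $\E[\int_0^T|u|^2\dd t+|\xi(T)|^2]<\infty$.
\end{definition}

The state takes values in $\R^n$ and solves
\begin{equation}\label{eq:state}
\begin{aligned}
\dd X(t)&=b(X(t),m(t),u(t),\alpha(t))\,\dd t+\sigma(X(t),u(t),\alpha(t))\,\dd B(t)+\sum_{r=1}^kG^r(\alpha(t))\,\dd\xi^r(t),\\
m(t)&=\E[\varphi(X(t))]\in\R^d,\qquad X(0-)=x_0 .
\end{aligned}
\end{equation}
The problem is to minimise
\begin{equation}\label{eq:cost}
J(u,\xi)=\E\Big[\int_0^Tf(X,m,u,\alpha)\,\dd t+\int_{[0,T]}\kappa(\alpha(t))\cdot\dd\xi(t)+h(X(T),m(T),\alpha(T))\Big].
\end{equation}

\begin{assumption}\label{ass:main}
The following conditions are in force throughout.
\begin{itemize}
\item[(C1)] The regular control enters additively:
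\[
b=b^0(x,y,i)+b^1(u,i),\quad \sigma\sigma^\top=a^0(x,i)+a^1(u,i),\quad f=f^0(x,y,i)+f^1(u,i).
\]
\item[(C2)] The functions $b^0$ and $\varphi$ are smooth, with bounded derivatives of every order $\ge1$. The function $b^1$ is continuous with at most linear growth. The square matrix $\sigma$ is continuous and bounded, with bounded inverse. It is smooth in $x$, and each of its $x$-derivatives is bounded.
\item[(C3)] The functions $f^0,f^1,h$ are nonnegative. The function $f^0$ is smooth with bounded derivatives of every order $\ge2$, $h$ is $C^2$ with bounded second derivatives, and $f^1$ is continuous with at most quadratic growth. Moreover,
\[
|u|^2\le C(1+f^1(u,i)),\qquad |x|^2\le C\big(1+|y|^2+\min\{f^0(x,y,i),h(x,y,i)\}\big).
\]
\item[(C4)] For all $r$ and $i$, $G^r(i)\neq0$ and $\kappa^r(i)>0$.
\end{itemize}
\end{assumption}

By the usual contraction argument, \eqref{eq:state} has a unique solution with $\E\sup_t|X(t)|^2<\infty$. Compared with \cite{SK}, we allow a vector state and several directions of control, and we minimise. On the other hand, our coefficients are more restricted. In particular, $\sigma$ does not depend on $m$, and a change of regime does not itself displace the state. As in the application in \cite{SK}, the singular coefficient is evaluated in the current regime.

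\section{Main results and proofs}\label{sec:main}

From now on $(u,\xi)$ is any optimal control, with state $X$ and mean-field term $m$. Define the Hamiltonian $H=f+b\cdot p+\sigma:q$. The first-order adjoint equation is
\begin{equation}\label{eq:adj}
\begin{aligned}
\dd p(t)&=-\{H_x(t)+\varphi_x(X(t))^\top\lambda(t)\}\,\dd t+q(t)\,\dd B(t)+\sum_j\pi_j(t)\,\dd\tilde\Phi_j(t),\\
p(T)&=h_x(T)+\varphi_x(X(T))^\top\mu,\qquad \lambda(t)=\E[H_y(t)],\qquad \mu=\E[h_y(T)],
\end{aligned}
\end{equation}
with the coefficients evaluated along the optimal trajectory. This linear mean-field equation has bounded coefficients and square-integrable data, so it has a unique square-integrable solution.

The \emph{switching functions} and \emph{contact sets} are
\[
\Psi^r(t)=\kappa^r(\alpha(t))+G^r(\alpha(t))\cdot p(t),\qquad \CC^r=\{t\in(0,T):\Psi^r(t)=0\}.
\]
While the chain stays in regime $i$,
\begin{equation}\label{eq:Psi}
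\dd\Psi^r=A^r\dd t+G^r(i)\cdot q\,\dd B,\qquad
A^r=-G^r(i)\cdot\Big\{H_x+\varphi_x^\top\lambda+\sum_{j\ne i}\zeta_{ij}\pi_j\Big\}.
\end{equation}
For a symmetric matrix $P$, we split the minimised second-order Hamiltonian into two parts:
\begin{align*}
H^0(x,y,\lambda,p,P,i)&=f^0(x,y,i)+\lambda\cdot\varphi(x)+b^0(x,y,i)\cdot p+\tfrac12a^0(x,i):P,\\
H^1(p,P,i)&=\inf_{v\in U}\{f^1(v,i)+b^1(v,i)\cdot p+\tfrac12a^1(v,i):P\}.
\end{align*}
The function $H^1$ is finite and concave, hence continuous.

Every semimartingale $Y$ is uniquely the sum of an integral $\int\eta\,\dd B$ and a process of finite variation. We call $\eta$ its \emph{Brownian integrand}. We write $\DD Y$ for the singular continuous part of the measure defined by the finite variation term. By It\^o's formula, $\DD[\phi(Y)]=\nabla\phi(Y)\cdot\DD Y$ for $\phi\in C^2$. By martingale representation, $\DD Y=0$ for local martingales, and so $\DD Y\ge0$ for submartingales. Note that $\DD p=0$ and $\DD X=\sum_rG^r(\alpha)\,\DD\xi^r$.

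\subsection{Main results}

\begin{theorem}[Structure of the adjoint process]\label{thm:structure}
Suppose Assumption \ref{ass:main} holds. There is a c\`adl\`ag symmetric matrix process $P$, which is a semimartingale on every compact subinterval of $(0,T)$, such that
\[
q=P\,\sigma(X,u,\alpha)\qquad \dd t\otimes\dd\PP\text{-a.e.}
\]
The measure $\DD P$ is positive semidefinite, and each $A^r$ has a c\`adl\`ag version on $(0,T)$. Almost surely, $\Psi^r\ge0$ on $(0,T)$, the restriction of $\dd\xi^r$ to $(0,T)$ is carried by $\CC^r$, and
\begin{equation}\label{eq:fit}
P(t)\,G^r(\alpha(t))=0\quad\text{and}\quad A^r(t)\ge0\qquad\text{for every }t\in\CC^r.
\end{equation}
\end{theorem}

The process $P$ is the Hessian of a value function along $X$. In general it differs from Peng's second-order adjoint process. We use the c\`adl\`ag versions from now on, and put
\[
\CC^r_+=\{t\in\CC^r:A^r(t)>0\}.
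\]
To control the rest of $\CC^r$ we need a further assumption.

\begin{assumption}\label{ass:extra}
One of the following holds.
\begin{itemize}
\item[(D1)] \emph{Finite type.} There is one regime. For each $r$ and each $(x,y,\lambda,p,P)$ with $\kappa^r+G^r\cdot p=0$, there is $j\ge1$ such that $\partial_{G^r}^jH^0(x,y,\lambda,p,P)\ne0$.
\item[(D2)] \emph{Linear and convex.} The functions $b^0$ and $\varphi$ are affine in $x$, and $\sigma$ depends only on the regime. The set $U$ is convex, $b^1$ is affine and $f^1$ is convex. The function $h$ is convex in $x$, and $f^0_{xx}$ is positive definite.
\end{itemize}
\end{assumption}

Condition (D2) requires no convexity in the mean-field variable $y$.

\begin{theorem}[Dimension of the intervention times]\label{thm:dim}
Suppose Assumption \ref{ass:main} holds, and let $1\le r\le k$.
\begin{itemize}
\item[(i)] Almost surely, $\dim\CC^r_+\le1/2$.
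\item[(ii)] If Assumption \ref{ass:extra} also holds, then $\dim\CC^r\le1/2$ almost surely. The support of $\dd\xi^r$ then has dimension at most $1/2$, so $\dd\xi^r$ is singular with respect to Lebesgue measure.
\item[(iii)] If there is one regime and $b^0,a^0,f^0,\varphi$ are real-analytic in $x$, then (D1) holds, and hence so does the conclusion of (ii).
\end{itemize}
\end{theorem}

Let $\xi^{r,c}$ be the continuous part of $\xi^r$. For a real semimartingale $Y$, let $L(Y)$ be its local time at $0$, normalised so that it contributes $\frac12L(Y)$ to Tanaka's formula for $Y^+$, with stochastic integral $\int\one_{\{Y(t-)>0\}}\dd Y$.

\begin{theorem}[Formula for the singular control]\label{thm:formula}
Suppose Assumption \ref{ass:main} holds.
\begin{itemize}
\item[(i)] The process $H^1(p,P,\alpha)$ is a semimartingale on compact subintervals of $(0,T)$. Almost surely, as measures on $(0,T)$,
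\begin{equation}\label{eq:formula}
\sum_rA^r\,\dd\xi^{r,c}=\tfrac12\,a^0(X,\alpha):\DD P+\DD[H^1(p,P,\alpha)].
\end{equation}
\item[(ii)] Suppose that $n=1$, that $\sigma=\sigma(x,i)>0$ and $a^1=0$, and that $H^1$ is $C^2$ in $p$. Put $q=\sigma P$ and $\CC_+=\bigcup_r\CC^r_+$. Then
\begin{equation}\label{eq:loctime}
\sum_rA^r\,\dd\xi^{r,c}=\frac{\sigma(X,\alpha)}4\,\one_{\CC_+}\big(\dd L(q)-\dd L(-q)\big).
\end{equation}
Almost surely, this measure vanishes on every Borel set of dimension less than $1/2$. In particular, $\dim\CC_+=1/2$ whenever the measure is nonzero.
\end{itemize}
\end{theorem}

For $k=1$, these formulas determine $\dd\xi^c$ on $\{A>0\}$ from the state and the adjoint processes.

\begin{remark}[Finite type is generic]\label{rem:generic}
Let there be one regime. Add to $f^0$ the function
\[
\sum_{r=1}^k\sum_{j=1}^N\big(\theta_{rj}\cos(jG^r\cdot x)+\theta'_{rj}\sin(jG^r\cdot x)\big)
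\]
and a constant that keeps $f^0$ nonnegative. Fix $r$ and the coefficients of the other directions. The equations $\partial^j_{G^r}H^0=0$, $1\le j\le2N$, are linear in the remaining $2N$ coefficients, and their determinant is a nonvanishing Wronskian. They therefore give these coefficients as a smooth function of $(x,y,\lambda,p,P)$. If $2N$ exceeds the number of these variables, the range of this function is Lebesgue-null. So (D1) holds for almost every $(\theta,\theta')$. This is the sense in which we use the word generic.
\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
Take $n=k=D=1$, $b=-x$ and $G=\kappa=1$, with no regular control and no mean-field term.

(a) \emph{Noise is needed.} Let $\sigma=0$, $f=h=(x-2)^2$ and $x_0=3/2$. Since $\xi(T)=X(T)-x_0+\int_0^TX\dd t$, the cost is smallest exactly when $X$ stays at the minimiser $3/2$ of $(x-2)^2+x$. The optimal control is $\xi(t)=3t/2$. For every constant $\sigma>0$, Theorem \ref{thm:dim} applies to the same costs.

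(b) \emph{The exponent $1/2$ is attained.} Let $\sigma=1$ and $x_0=0$. Put $\psi(x)=\sqrt{1+(x^+)^2}-1$, $W(x)=-x+\int_0^x\psi$ and $f_*=xW'-\frac12W''$. Choose a smooth $f\ge f_*$ and a $C^2$ function $h\ge W$, with equality on $[0,\infty)$ and both quadratic near $-\infty$. Since $f_*=-x$ on $(-\infty,0]$ and $f_*'(0+)=-3/2$, we can arrange that $f'<-1$ on $(-\infty,0]$. Up to additive constants in $f$ and $h$, Assumption \ref{ass:main} and (D1) hold. It\^o's formula gives $J\ge W(0)$, with equality if $X$ is continuous, stays in $[0,\infty)$ and is pushed only where $\psi=0$. So reflection at $0$ is optimal. The contact set is the zero set of a reflected Ornstein--Uhlenbeck process. It has dimension $1/2$, and $A=1/2$ on it.

(c) \emph{Smoothness alone is not enough.} Repeat (b) with a smooth $\psi\ge0$ that vanishes on $(-\infty,1]$ and equals $x$ for large $x$. Let $\chi\ge0$ be a smooth bump function supported in $(0,1)$. Then reflection at $0$, together with the absolutely continuous push $\chi(X)\dd t$, is optimal.
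\end{remark}

The proofs use an auxiliary problem in which $m,\lambda,\mu$ are frozen. We next state the auxiliary results. All of them are proved in Appendix \ref{sec:aux}.

\begin{lemma}\label{lem:bv}
The functions $m$ and $\lambda$ are c\`adl\`ag and of bounded variation.
\end{lemma}

Let $\nu=|\dd m|+|\dd\lambda|$, and put
\[
F(t,x,i)=C_0+f^0(x,m(t),i)+\lambda(t)\cdot\varphi(x),\qquad g(x,i)=C_0+h(x,m(T),i)+\mu\cdot\varphi(x).
\]
By (C3), we can choose $C_0$ so that $F$ and $g$ are comparable to $1+|x|^2$. In the \emph{frozen problem}, the state equation is \eqref{eq:state} with $m$ kept equal to the optimal one for every control. The running cost is $F+f^1$, the terminal cost is $g$, and the cost of $\xi$ is unchanged. Let $V(t,x,i)$ be its value function, with an intervention allowed at the initial time $t$.

For a frozen state $X'$ with control $(u',\xi')$, the dynamic programming principle says that
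\begin{equation}\label{eq:M}
M'(t)=V(t,X'(t),\alpha(t))+\int_0^t\{F(s,X',\alpha)+f^1(u',\alpha)\}\,\dd s+\int_{[0,t]}\kappa(\alpha)\cdot\dd\xi'
\end{equation}
is a submartingale. We write $M$ for this process along the optimal trajectory.

\begin{lemma}\label{lem:reg}
For each $T'<T$, the function $V$ is locally Lipschitz on $[0,T']\times\R^n$, and its weak derivatives there satisfy
\[
|V_x|\le C(1+|x|),\qquad V_{xx}\le C(1+|x|)\,\mathrm{Id},\qquad |V|+|V_t|+|V_{xx}|\le C(1+|x|^2).
\]
The gradient $V_x$ is locally Lipschitz for the distance $|x-x'|+|t-t'|^{1/2}$. At almost every $(t,x)$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
V(t+s,x+z,i)&=V+sV_t+V_x\cdot z+\tfrac12V_{xx}[z,z]+o(|s|+|z|^2),\\
V_x(t+s,x+z,i)&=V_x+V_{xx}z+o(|s|^{1/2}+|z|).
\end{aligned}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ito}
For every frozen state $X'$ and every Lebesgue-null set in $\R^{1+n}$, the process $(t,X'(t))$ almost surely spends zero time in that set. It\^o's formula holds for $V(t+\eps,X'(t),j)$ while $t+\eps\in[0,T)$. Moreover,
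\begin{gather}
\kappa^r(i)+G^r(i)\cdot V_x(t,x,i)\ge0\quad\text{for all }t<T\text{ and all }x,\label{eq:grad}\\
V_t+C_0+H^0(x,m(t),\lambda(t),V_x,V_{xx},i)+H^1(V_x,V_{xx},i)+\sum_j\zeta_{ij}V(t,x,j)\ge0\quad\text{a.e.}\label{eq:hjb}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:frozen}
The process $M$ is a martingale on $[0,T)$, and $p(t)=V_x(t,X(t),\alpha(t))$ there. On $(0,T)$, the measure $\dd\xi^r$ is carried by $\CC^r$. For $\dd t\otimes\dd\PP$-almost every $(t,\omega)$, with $i=\alpha(t)$, equality holds in \eqref{eq:hjb} at $(t,X(t),i)$, and
\begin{equation}\label{eq:pi}
\sum_{j\ne i}\zeta_{ij}\pi_j(t)=\sum_j\zeta_{ij}V_x(t,X(t),j).
\end{equation}
\end{lemma}

The next two lemmas do not use optimality.

\begin{lemma}\label{lem:zero}
Let $Y$ be a vector semimartingale on a compact interval, with Brownian integrand $\eta$. Let $N=\int\beta\cdot\dd B$, where $|\beta|\le C|Y|$. Almost surely, the following statements hold.
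\begin{itemize}
\item[(i)] If $E\subset\{Y=0\}$, $c>0$, and $|N(t)-N(s)|\ge c|t-s|$ for all $s,t\in E$, then $\dim E\le1/2$.
\item[(ii)] If $|\eta|\ge c>0$ a.e. on a subinterval, then the zeros of $Y$ in that subinterval form a set of dimension at most $1/2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:graph}
Suppose that $\sigma$ depends only on the regime. Let $G\ne0$, and let $\chi:[0,T]\times G^\perp\to\R$ be a deterministic function that is Lipschitz for the distance $|z-z'|+|t-t'|^{1/2}$. Almost surely, the times $t$ at which $X(t)\in\{\chi(t,z)G+z:z\in G^\perp\}$ form a set of dimension at most $1/2$.
\end{lemma}

The last lemma replaces the symmetry of the third derivatives of $V$, which need not exist. It is used only after Theorem \ref{thm:structure} has been proved.

\begin{lemma}\label{lem:sym}
Define the trilinear form $Q(t)$ by requiring that the Brownian part of $P[v,w]$ be $\int Q[v,w,\sigma\dd B]$. Then $Q$ is symmetric in all three arguments, $\dd t\otimes\dd\PP$-a.e.
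\end{lemma}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
\emph{Step 1: identification of $q$.} Write $\sigma(t)=\sigma(X(t),u(t),\alpha(t))$. Let $\mathcal T$ be the set of $t\in(0,T)$ with the following properties:
\begin{itemize}
\item \eqref{eq:taylor} holds almost surely at $(t,X(t))$, in every regime;
\item $t$ is a Lebesgue point of the $L^2(\Omega)$-valued functions $\sigma(\cdot)$ and $q(\cdot)$;
\item the expected variations on $(t,t+\delta]$ of $\xi$ and of the $\dd t$-terms of $X$ and $p$ are $O(\delta)$.
\end{itemize}
By Lemmas \ref{lem:reg} and \ref{lem:ito}, $\mathcal T$ has full measure. For $t\in\mathcal T$ put $\bar P(t)=V_{xx}(t,X(t),\alpha(t))$ and $\Delta B=B(t+\delta)-B(t)$. The probability of a change of regime in $(t,t+\delta]$ tends to zero. Hence, with errors that are $o(\sqrt\delta)$ in probability,
\[
X(t+\delta)-X(t)=\sigma(t)\Delta B+o(\sqrt\delta),\qquad p(t+\delta)-p(t)=q(t)\Delta B+o(\sqrt\delta).
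\]
Since $p=V_x(\cdot,X,\alpha)$, the expansion \eqref{eq:taylor} gives $(q(t)-\bar P(t)\sigma(t))\Delta B/\sqrt\delta\to0$ in probability. The vector $\Delta B/\sqrt\delta$ is standard normal and independent of $\mathcal F_t$. Thus $q(t)=\bar P(t)\sigma(t)$, and in particular $\bar P(t)\in L^2$.

\emph{Step 2: a submartingale.} Let $X^z$ be the frozen state with control $(u,\xi)$ and initial value $x_0+z$. Let $M^z$ be the corresponding process \eqref{eq:M}. The difference $X^z-X$ solves an It\^o equation whose random coefficients vanish at zero and have bounded derivatives. So $X^z$ has a version that is smooth in $z$, and its derivatives have moments of all orders, uniformly in $z$ \cite[Chapter 4]{Kun}. Denote the first three derivatives at $z=0$ by $Z,Z^{(2)},Z^{(3)}$. These are It\^o processes, and $Z$ is invertible.

For $|z|\le1$ and $0<\eps\le1$, put
\[
S^\eps=\eps^{-2}\big(M^{\eps z}+M^{-\eps z}-2M\big).
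\]
This is a submartingale, because $M$ is a martingale. For $t\in\mathcal T$, the expansion \eqref{eq:taylor} shows that $S^\eps(t)$ converges almost surely, uniformly in $z$, to
\begin{equation}\label{eq:S}
S(t)=\bar P[Zz,Zz]+p\cdot Z^{(2)}[z,z]+\int_0^t\big(F_{xx}[Zz,Zz]+F_x\cdot Z^{(2)}[z,z]\big)\dd s .
\end{equation}
The limit is integrable. The bounds on $|V_x|$ and the upper bound on $V_{xx}$ in Lemma \ref{lem:reg} show that $S^\eps(t)^+$ is at most $1+\sup|X|$ times a variable that is bounded in every $L^\theta$. So the positive parts are bounded in $L^{3/2}$. For $s<t$ in $\mathcal T$ and $R>0$, we can therefore let $\eps\to0$ in
\[
S^\eps(s)\le\E_s[S^\eps(t)\vee(-R)].
\]
Letting $R\to\infty$ then gives $S(s)\le\E_s[S(t)]$.

The right limits of $S$ along a countable dense subset of $\mathcal T$ form a c\`adl\`ag submartingale. It agrees almost surely with $S(t)$ for all but countably many $t\in\mathcal T$, and we denote it by $S$ too. The last two terms of \eqref{eq:S} are semimartingales. By polarisation in $z$ and invertibility of $Z$, the process $\bar P$ agrees almost everywhere with a c\`adl\`ag symmetric semimartingale $P$. Applying $\DD$ to \eqref{eq:S} gives
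\begin{equation}\label{eq:DS}
(\DD P)[Zz,Zz]=\DD S\ge0 .
\end{equation}
So $\DD P$ is positive semidefinite. By right-continuity, $P(t)$ satisfies the bounds on $V_{xx}$ in Lemma \ref{lem:reg} at all times.

\emph{Step 3: contact times.} Write $i=\alpha(t)$ and $G=G^r(i)$. By (C1), we have $\partial_G\sigma:P\sigma=\frac12\partial_Ga^0:P$. Together with \eqref{eq:pi}, this gives the c\`adl\`ag version
\begin{equation}\label{eq:A}
A^r(t)=-\partial_GH^0(X,m,\lambda,p,P,i)-\sum_j\zeta_{ij}\,\partial_GV(t,X(t),j).
\end{equation}
The sign of $\Psi^r$ and the statement on $\dd\xi^r$ follow from \eqref{eq:grad} and Lemma \ref{lem:frozen}.

By the optional section theorem, it is enough to prove \eqref{eq:fit} at a stopping time $\tau$, on the event $\{\tau\in\CC^r\}$. Until the next change of regime,
\[
0\le\Psi^r(t)=\int_\tau^tA^r\dd s+N(t),\qquad N(t)=\int_\tau^t(\sigma^\top PG)\cdot\dd B .
\]
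If $P(\tau)G\neq0$, then $\langle N\rangle(t)\ge c(t-\tau)$ for $t$ near $\tau$. The law of the iterated logarithm gives $\liminf_{t\downarrow\tau}N(t)/\sqrt{t-\tau}=-\infty$, which is a contradiction. If $A^r(\tau)<0$, then $N>0$ on an interval $(\tau,\tau+\delta)$. This event has probability zero, since $N$ is a continuous time change of a Brownian motion started at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
We drop the index $r$.

\emph{Part (i).} Apart from countably many, every $t\in\CC_+$ is a continuity point of $A$ and $\alpha$. Such a $t$ lies in an interval with rational endpoints on which $\alpha$ is constant and $A\ge c>0$. Put $Y=PG(\alpha)$ and $N=\int(\sigma^\top Y)\cdot\dd B$. By Theorem \ref{thm:structure}, $Y$ is a semimartingale that vanishes on $\CC$. For contact times $s<t$ in the interval, \eqref{eq:Psi} gives
\[
|N(t)-N(s)|=\int_s^tA(v)\,\dd v\ge c(t-s).
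\]
Apply Lemma \ref{lem:zero}(i) and take the union over the countably many intervals.

\emph{Part (ii) under (D1).} For $j\geq1$ let $Y_j=\partial_G^jH^0(X,m,\lambda,p,P)$. These are semimartingales, by Lemma \ref{lem:bv} and Theorem \ref{thm:structure}. By \eqref{eq:A}, $A=-Y_1$. So (D1) implies that every $t\in\CC\setminus\CC_+$ belongs to one of the sets
\[
E_j=\{t\in\CC:Y_j(t)=0,\ Y_{j+1}(t)\ne0\},\qquad j\ge1.
\]
The vector semimartingale $Y=(Y_j,PG)$ vanishes on $E_j$. We show that it is nondegenerate near $E_j$.

Write the Brownian part of $Y_j$ as $\int\eta_j\cdot\sigma\dd B$. By It\^o's formula and $q=P\sigma$,
\[
\eta_j\cdot G=Y_{j+1}+\partial_G^jb^0\cdot PG+\tfrac12\partial_G^ja^0:Q[\cdot,\cdot,G].
\]
The Brownian part of $PG$ is $\int Q[\cdot,G,\sigma\dd B]$. By Lemma \ref{lem:sym}, the matrices $Q[\cdot,\cdot,G]$ and $Q[\cdot,G,\cdot]$ coincide. Since $\sigma^{-1}$ and $\partial^j_Ga^0$ are bounded, the Brownian integrand $\eta$ of $Y$ satisfies
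\[
|\eta|\ge c\,\big|Y_{j+1}+\partial_G^jb^0\cdot PG\big|\qquad\text{a.e.}
\]
The right-hand side is c\`adl\`ag, and it is positive on $E_j$ by \eqref{eq:fit}. Hence all but countably many points of $E_j$ lie in rational intervals on which $|\eta|$ is essentially bounded away from zero. Lemma \ref{lem:zero}(ii) gives $\dim E_j\le1/2$.

\emph{Part (ii) under (D2).} The frozen state is affine in the initial value and the control, and the frozen cost is convex. So each $V(t,\cdot,j)$ is convex. Fix a regime $i$, let $G=G(i)$, and put
\begin{align*}
w(t,x)&=\kappa(i)+\partial_GV(t,x,i),\\
\mathcal A(t,x)&=-\partial_GF(t,x,i)-\partial_Gb^0\cdot V_x(t,x,i)-\sum_j\zeta_{ij}\,\partial_GV(t,x,j).
\end{align*}
If $t\in\CC\setminus\CC_+$ and $\alpha(t)=i$, then $(t,X(t))$ lies in the deterministic set $\mathcal N=\{w=\mathcal A=0\}$. It is enough to treat the part of $\mathcal N$ in a compact subset of $(0,T)\times\R^n$. The constants below depend on that subset.

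Let $(t',x')\in\mathcal N$. The function $w$ is nonnegative and nondecreasing in the direction $G$. It therefore vanishes on the half-line $\{x'-vG:v\ge0\}$, and $V(t',\cdot,i)$ is affine there. A differentiable convex function has constant gradient on any segment on which it is affine. So $V_x(t',\cdot,i)$ is constant on the half-line. For $j\ne i$, the function $V(t',\cdot,j)$ is convex and $\zeta_{ij}\ge0$. Since $f^0_{xx}$ is positive definite, we obtain
\[
\mathcal A(t',x'-vG)\ge cv\qquad\text{for bounded }v\ge0 .
\]
Now take two points $(t,x),(t',x')$ of $\mathcal N$. Write $x'-x=vG+z$ with $z\perp G$, and label the points so that $v\ge0$. Let $I$ be the closed interval with endpoints $t,t'$. By Lemma \ref{lem:reg},
\begin{equation}\label{eq:cone}
cv\le\mathcal A(t',x+z)-\mathcal A(t,x)\le C\big(|z|+|t-t'|^{1/2}+\nu(I)\big).
\end{equation}

Fix $\gamma\in(1/2,1)$. For every finite measure $\Lambda$ on $\R$, Vitali's covering lemma gives
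\begin{equation}\label{eq:vitali}
\dim\Big\{t:\limsup_{\delta\downarrow0}\delta^{-\gamma}\Lambda([t-\delta,t+\delta])=\infty\Big\}\le\gamma .
\end{equation}
Discard this set of times for $\Lambda=\nu$. Every other time belongs, for some integer $R$, to the set of $t$ such that $\nu([t-\delta,t+\delta])\le R\delta^\gamma$ for all $\delta>0$. By \eqref{eq:cone} and McShane's extension theorem, the part of $\mathcal N$ over this set lies in a graph of the kind considered in Lemma \ref{lem:graph}. Hence $\dim(\CC\setminus\CC_+)\le\gamma$. Let $\gamma\downarrow1/2$.

In both cases, $\Psi$ is continuous between changes of regime. So the support of $\dd\xi$ is contained in the union of $\CC$ and a finite set. This completes the proof of (ii).

\emph{Part (iii).} The function $v\mapsto H^0(x+vG,y,\lambda,p,P)$ is analytic on $\R$. It tends to $+\infty$ as $|v|\to\infty$, because $f^0$ grows quadratically and the other terms grow at most linearly. It is therefore not constant, and one of its derivatives at $0$ is nonzero.
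\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
\emph{Step 1: conservation of the Hamiltonian.} Consider the c\`adl\`ag process
\[
\mathcal E(t)=C_0+H^0(X,m,\lambda,p,P,\alpha)+H^1(p,P,\alpha)+\sum_j\zeta_{\alpha(t)j}V(t,X(t),j).
\]
By Lemma \ref{lem:frozen}, $\mathcal E(t)=-V_t(t,X(t),\alpha(t))$ almost everywhere. Fix $[t_0,t_1]\subset(0,T)$ with $\nu(\{t_0\})=0$. On this interval, $|\mathcal E|\le C(1+\sup|X|^2)$.

For small $\eps$ of either sign, put
\begin{align*}
\Theta^\eps_s(y,l)&=f^0(X(s),y,\alpha(s))+l\cdot\varphi(X(s))+b^0(X(s),y,\alpha(s))\cdot V_x(s+\eps,X(s),\alpha(s)),\\
\Delta^\eps(s)&=\Theta^\eps_s(m(s+\eps),\lambda(s+\eps))-\Theta^\eps_s(m(s),\lambda(s)).
\end{align*}
Apply It\^o's formula to $V(t+\eps,X(t),\alpha(t))$. Use \eqref{eq:grad} and \eqref{eq:hjb} at time $t+\eps$, and subtract the martingale $M$. Since the data depend on time only through $m$ and $\lambda$, we find that
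\begin{equation}\label{eq:shift}
V(t+\eps,X(t),\alpha(t))-V(t,X(t),\alpha(t))+\int_{t_0}^t\Delta^\eps(s)\,\dd s
\end{equation}
is a local submartingale on $[t_0,t_1]$. By Lemmas \ref{lem:bv} and \ref{lem:reg}, its absolute value is at most $C|\eps|(1+\sup|X|^2)$. So it is a submartingale.

Divide \eqref{eq:shift} by $\eps$ and let $\eps\to0\pm$. For almost every $t$, the difference quotient of $V$ tends to $-\mathcal E(t)$ almost surely. By the chain rule for functions of bounded variation, $\Delta^\eps(s)$ is an integral against $\dd(m,\lambda)$ over the interval between $s$ and $s+\eps$. Its integrand is bounded by $C(1+\sup|X|)$. Fubini's theorem and the existence of one-sided limits of $(X,\alpha)$ now give, when $\nu(\{t\})=0$,
\[
\frac1\eps\int_{t_0}^t\Delta^\eps\dd s\longrightarrow\Gamma(t)+\Pi^\pm(t),\qquad
\Gamma(t)=\int_{t_0}^t\big(H^0_y\cdot\dd m^c+\varphi(X)\cdot\dd\lambda^c\big).
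\]
Here $m^c,\lambda^c$ are the continuous parts. The processes $\Pi^\pm$ are adapted sums of jumps at the atoms of $\nu$, and have integrable variation.

By dominated convergence and right-continuity, $-\mathcal E+\Gamma+\Pi^+$ is a submartingale and $-\mathcal E+\Gamma+\Pi^-$ is a supermartingale. Hence $\mathcal E$ is a semimartingale. Since $\DD\Pi^\pm=0$,
\begin{equation}\label{eq:conserve}
\DD\mathcal E=\DD\Gamma=H^0_y\cdot\DD m+\varphi(X)\cdot\DD\lambda .
\end{equation}

\emph{Step 2: proof of (i).} All terms of $\mathcal E$ other than $H^1$ are semimartingales, so $H^1(p,P,\alpha)$ is one too. By the chain rule, Lemma \ref{lem:ito} and \eqref{eq:A},
\[
\DD\mathcal E=-\sum_rA^r\,\DD\xi^r+H^0_y\cdot\DD m+\varphi(X)\cdot\DD\lambda+\tfrac12a^0:\DD P+\DD[H^1(p,P,\alpha)].
\]
Comparison with \eqref{eq:conserve} gives \eqref{eq:formula} with $\DD\xi^r$ in place of $\dd\xi^{r,c}$. The measure $A^r\dd\xi^r$ is carried by $\CC^r_+$, which is Lebesgue-null by Theorem \ref{thm:dim}(i). Hence $A^r\dd\xi^{r,c}=A^r\DD\xi^r$.

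\emph{Step 3: the local time formula.} Under the hypotheses of (ii), $\DD[H^1(p,\alpha)]=0$. Also $P=0$ on every $\CC^r$, so $P\,\DD X=0$ and $\DD q=\sigma\,\DD P$. Thus
\begin{equation}\label{eq:Dq}
\sum_rA^r\dd\xi^{r,c}=\tfrac12\sigma^2\,\DD P=\tfrac12\sigma\,\DD q .
\end{equation}
In particular, $\DD q$ is carried by $\CC_+$. Subtract Tanaka's formulas for $q^+$ and $(-q)^+$; see \cite[Chapter IV]{Pro}. This shows that $\frac12(\dd L(q)-\dd L(-q))$ is the restriction to $\{q=0\}$ of the continuous finite variation part of $\dd q$. Restrict it further to $\CC_+$, or to any Lebesgue-null set between $\CC_+$ and $\{q=0\}$. What remains is $\DD q$. This proves \eqref{eq:loctime}.

\emph{Step 4: the lower bound.} Take $z=1$ in \eqref{eq:S} and let $K=\DD S$. By \eqref{eq:DS} and \eqref{eq:Dq}, $K$ is equivalent to the measure \eqref{eq:loctime}. We work on $[t_0,t_2]\subset(0,T)$, with $t_0<t_1<t_2$ and $0<2\delta\le\min\{1,t_2-t_1\}$.

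Put $W=\sup_t(1+Z^2+|Z^{(2)}|)$. The measure $K$ is dominated by the compensator of $S$. So $S(t)-K((t_0,t])$ is a local submartingale. It is bounded above by the integrable variable $CW(1+\sup|X|)$, and is therefore a submartingale. In particular, $\E K([t_0,t_2])<\infty$.

Compensating the changes of regime, we can write $\dd\Psi^r=\tilde A^r\dd t+\dd N^r$. Here $|\tilde A^r|\le C(1+|X|^2)$, and $N^r$ is a square-integrable martingale with $\dd[N^r]\ge c\,q^2\dd t$. Fix $\theta\in(1,4/3)$, with conjugate exponent $\theta'$, and put
\[
\Xi(t)=\E_t\Big[\sup|X|^2+\sum_r\sup|N^r|^2+W^{\theta'}\Big].
\]
Let $\tau\in[t_0,t_1]$ be a stopping time. We estimate conditionally on $\mathcal F_\tau$, on the event $\{\Psi^r(\tau)=0,\ \Xi(\tau)\le R\}$. The constants depend on $R$ and $\theta$, but not on $\tau$.

Since $\Psi^r\ge0$, the centred variable $N^r(\tau+2\delta)-N^r(\tau)$ is at least $-\int_\tau^{\tau+2\delta}|\tilde A^r|\dd t$. Its conditional $L^1$ norm is therefore at most $C\delta$. Its conditional $L^2$ norm is at most $C$. By interpolation, its conditional $L^\theta$ norm is at most $C\delta^{2/\theta-1}$. The Burkholder--Davis--Gundy, Doob and H\"older inequalities give
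\begin{equation}\label{eq:qsmall}
\E_\tau\Big[W\int_\tau^{\tau+2\delta}|q|\,\dd t\Big]\le C\sqrt\delta\ \E_\tau\Big[\Big(\int_\tau^{\tau+2\delta}q^2\dd t\Big)^{\theta/2}\Big]^{1/\theta}\le C\delta^{2/\theta-1/2}.
\end{equation}
The sum of the last two terms of \eqref{eq:S} is a martingale plus a drift bounded by $CW(1+|X|+|q|)$. Moreover $P(\tau)=0$. Hence, for $v\in[\delta,2\delta]$,
\[
\E_\tau K((\tau,\tau+\delta])\le\E_\tau[S(\tau+v)-S(\tau)]\le C\,\E_\tau\Big[W|q(\tau+v)|+W\int_\tau^{\tau+2\delta}(1+|X|+|q|)\,\dd t\Big].
\]
Averaging over $v$ and using \eqref{eq:qsmall}, we obtain
\[
\E_\tau K((\tau,\tau+\delta])\le C\delta^\gamma,\qquad \gamma=2/\theta-3/2 .
\]

Apply this at the stopping times $\tau_a=\inf\{t:K((t_0,t])>a\}\wedge t_1$. For almost every $a<K([t_0,t_1])$, the time $\tau_a$ lies in $\CC_+$. Integration in $a$ gives
\[
\E\int_{t_0}^{t_1}\one_{\{\Xi(t)\le R\}}K((t,t+\delta])\,K(\dd t)\le C\delta^\gamma .
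\]
Sum over dyadic $\delta$. It follows that, for every $\gamma'<\gamma$, the restriction of $K$ to $[t_0,t_1]\cap\{\Xi\le R\}$ almost surely has finite $\gamma'$-energy. Such a measure vanishes on all sets of dimension less than $\gamma'$ \cite[Chapter 4]{MP}. The paths of $\Xi$ are bounded, so letting $R\to\infty$ removes the restriction. Finally, $\gamma\uparrow1/2$ as $\theta\downarrow1$.
\end{proof}

\section{Application: inter-bank lending with transaction costs}\label{sec:app}

We return to the model of \cite[Section 4]{SK}, a variant of that of Carmona, Fouque and Sun \cite{CFS}. We take coefficients that depend on the regime but not on time. The reserve of a representative bank satisfies
\[
\dd X=\big[a(\alpha)(m-X)+b(\alpha)u\big]\dd t+\sigma\,\dd B-c(\alpha)\,\dd\xi,\qquad m(t)=\E[X(t)],
\]
and the cost is
\[
\E\Big[\int_0^T\Big\{\frac{u^2}2-\varrho u(m-X)+\frac\epsilon2(m-X)^2\Big\}\dd t+\frac\beta2(m(T)-X(T))^2+\kappa\,\xi(T)\Big].
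\]
We assume that $\sigma,\beta,\kappa$ and all $c(i)$ are positive, and that $\varrho^2<\epsilon$.

Put $v=u-\varrho(m-X)$, $\bar a=a+\varrho b$ and $\bar\epsilon=\epsilon-\varrho^2$. The substitution $u\mapsto v$ is a bijection of admissible controls. The drift becomes $\bar a(\alpha)(m-X)+b(\alpha)v$, and the running cost becomes $\frac12v^2+\frac12\bar\epsilon(m-X)^2$. So Assumption \ref{ass:main} and (D2) hold, with $G=-c$ and $H^1=-\frac12b(i)^2p^2$. In regime $i$,
\[
\Psi=\kappa-c(i)p,\qquad A=c(i)\Big\{\bar\epsilon(X-m)-\bar a(i)p+\E[\bar a(\alpha)p]+\sum_{j\ne i}\zeta_{ij}\pi_j\Big\}.
\]

\begin{corollary}
Under these assumptions an optimal control exists. For every optimal control, $u=\varrho(m-X)-b(\alpha)p$ almost everywhere, and the support of $\dd\xi$ almost surely has dimension at most $1/2$. The integrand $q$ has a version that is a nonnegative semimartingale on compact subintervals of $(0,T)$, and on $(0,T)$
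\[
A\,\dd\xi^c=\frac\sigma4\,\one_{\{p=\kappa/c(\alpha)\}}\,\dd L(q).
\]
This measure almost surely vanishes on all Borel sets of dimension less than $1/2$.
\end{corollary}

\begin{proof}
Use $v$ and $\eta=\int c(\alpha)\dd\xi$ as the controls. The admissible $\eta$ form a closed convex subset of $L^2(\PP\otimes(\dd t+\delta_T))$. With $\bar\kappa=\kappa/c$, integration by parts gives
\[
\E[\kappa\,\xi(T)]=\E\Big[\bar\kappa(\alpha(T))\eta(T)-\int_0^T\eta(t)\sum_j\zeta_{\alpha(t)j}\bar\kappa(j)\,\dd t\Big].
\]
So the cost is convex and continuous in $(v,\eta)$. Along a minimising sequence, $\E\eta(T)$ is bounded, and $v$, $X-m$ and $X(T)-m(T)$ are bounded in $L^2$. The state equation shows first that $m(T)$ is bounded, and then that $\eta(T)$ is bounded in $L^2$. Weak compactness gives a minimiser.

The formula for $u$ holds because $v$ attains the infimum in $H^1$; see the proof of Lemma \ref{lem:frozen}. Since $V$ is convex in $x$, we have $q=\sigma P\ge0$ and $L(-q)=0$. The contact set is Lebesgue-null, so it may replace $\CC_+$ in Step 3 of the proof of Theorem \ref{thm:formula}. The remaining claims follow from Theorems \ref{thm:dim} and \ref{thm:formula}.
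\end{proof}

Thus the optimal transaction process has no absolutely continuous component, whatever the switching rates.

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{ass:main}, the first-order adjoint equation contains more information about an optimal singular control than the complementarity condition. The process $q\sigma^{-1}$ is a semimartingale. Its crossings bound the dimension of the contact times at which $A\neq0$, and conservation of the Hamiltonian gives the weighted amount of continuous control used at those times. Under Assumption \ref{ass:extra} the whole contact set has dimension at most $1/2$.

Two limitations remain. For nonconvex problems with several regimes we bound only $\CC^r_+$, because the drift \eqref{eq:A} then contains the value functions of the other regimes. We do not know whether analyticity implies singularity in that case. Also, Theorem \ref{thm:formula} does not describe the jumps of $\xi$, or its part on $\{A=0\}$.

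\appendix
\section{Proofs of the auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:bv}]
By It\^o's formula, $\varphi(X)$ is a martingale plus a process of integrable variation. So $m$ is c\`adl\`ag and of bounded variation. The first two derivatives of $f^0_y$ and $b^0_y$ are bounded, and so is $\sigma$. It follows that $f^0_y(X,m,\alpha)$ has a decomposition of the same kind. It also follows that $b^0_y(X,m,\alpha)$, like $p$, is a square-integrable martingale plus a process of square-integrable variation. By the product rule, $H_y=f^0_y+(b^0_y)^\top p$ is a martingale plus a process of integrable variation. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
\emph{Step 1: dependence on $x$.} Let $I(x)$ be the frozen cost of a fixed control from $(t,x,i)$. Then $I\ge c$. The derivatives of the state with respect to $x$ have moments bounded uniformly over controls. We have $|F_x|^2\le CF$ and $|g_x|^2\le Cg$, and $F_{xx},g_{xx}$ are bounded. So the Cauchy--Schwarz inequality gives
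\[
|I_x|+|I_{xx}|\le C\sqrt I .
\]
Thus $\sqrt I$ and $\sqrt V$ are Lipschitz in $x$, uniformly. A constant regular control with $\xi=0$ shows that $V\le C(1+|x|^2)$. Using at $x\pm z$ a control that is nearly optimal at $x$, we get
\[
V(t,x+z,i)+V(t,x-z,i)-2V(t,x,i)\le C(1+|x|+|z|)|z|^2 .
\]
This proves the bound on $V_x$ and the upper bound on $V_{xx}$.

The uniform Lipschitz bound also justifies the dynamic programming principle in the usual way. Freezing the past of $(B,\alpha)$ shows that every conditional remaining cost is at least $V$. Conversely, one pastes nearly optimal controls over a fine finite partition of a large ball, and uses a constant control outside the ball.

\emph{Step 2: an upper bound for $V_t$.} Let $t'=t+\eps\le T'$, with $\eps>0$ small. Put $\rho=(T-t')/(T-t)$ and $\vartheta(s)=T-\rho(T-s)$. Then $0\le1-\rho\le C\eps$, and $0\le\vartheta(s)-s\le\eps$ on $[t,T]$. The time change $\vartheta$ turns the problem from $(t',x,i)$ into a problem on $[t,T]$. In it, $(m,\lambda)$ is replaced by $(m,\lambda)\circ\vartheta$. The drift, running cost and switching rates are multiplied by $\rho$, and $\sigma$ is multiplied by $\sqrt\rho$.

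Take a control $(u',\xi')$ from $(t,x,i)$, with state $X'$ and cost $I\le V(t,x,i)+1$. By coercivity and (C4),
\[
\E\Big[\int_t^T(|X'|^2+|u'|^2)\dd s+|X'(T)|^2\Big]+\sup_s\E|X'(s)|\le C(1+|x|^2).
\]
Use the same control in the rescaled problem, at first leaving the switching rates unchanged. We have $\int\nu((s,s+\eps])\,\dd s\le C\eps$. By Gronwall's lemma, the supremum of the change in the state has $L^2$ norm at most $C\eps(1+|x|)$. The cost therefore increases by at most $C\eps(1+|x|^2)$.

Multiplying the switching rates by $\rho$ changes the probability by the density
\[
\rho^{\,\mathrm N}\exp\Big((1-\rho)\int_t^T|\zeta_{\alpha(s)\alpha(s)}|\,\dd s\Big)\le e^{C\eps},
\]
where $\mathrm N$ is the number of switches. All costs are nonnegative, so
\begin{equation}\label{eq:tup}
V(t+\eps,x,i)\le V(t,x,i)+C\eps(1+|x|^2).
\end{equation}

\emph{Step 3: the lower bounds.} On $[t,t+\eps]$ use a constant control $u_0$ and no singular control. Put $\sigma_0=\sigma(x,u_0,i)$ and $\Delta B=B(t+\eps)-B(t)$. The final state differs from $x+\sigma_0\Delta B$ by at most $C\eps(1+|x|)$ in $L^2$. A change of regime has probability $O(\eps)$ and is independent of $B$. So dynamic programming gives
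\begin{equation}\label{eq:tlow}
V(t,x,i)\le\E V(t+\eps,x+\sigma_0\Delta B,i)+C\eps(1+|x|^2).
\end{equation}
With the upper bound on $V_{xx}$, this yields $V(t,x,i)\le V(t+\eps,x,i)+C\eps(1+|x|^2)$. The bound on $|V_t|$ follows.

By \eqref{eq:tup}, we may replace $t+\eps$ by $t$ in \eqref{eq:tlow}. Let $\bar p$ be a supergradient of $V(t,\cdot,i)$ at $x$. For large $C$, the function
\[
\psi(z)=V(t,x,i)+\bar p\cdot z+C(1+|x|)|z|^2+C|z|^3-V(t,x+z,i)
\]
is convex and nonnegative, and $\E\psi(\sigma_0\Delta B)\le C\eps(1+|x|^2)$. Since $\sigma_0$ is uniformly nondegenerate, a bound of the same form holds for the average of $\psi$ over $\{|z|\le2\sqrt\eps\}$. By convexity it holds for the supremum over $\{|z|\le\sqrt\eps\}$. So the second differences of $V$ are bounded on both sides, and $|V_{xx}|\le C(1+|x|^2)$.

Comparing $V_x$ with difference quotients of step $|t-t'|^{1/2}$ gives its H\"older continuity in time. Finally, let $(t,x)$ be a Lebesgue point of $(V_t,V_{xx})$ with respect to parabolic cylinders. The functions
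\[
(s,z)\mapsto\eps^{-2}\big[V(t+\eps^2s,x+\eps z,i)-V(t,x,i)-\eps V_x(t,x,i)\cdot z\big]
\]
and their $z$-gradients are locally equicontinuous and vanish at the origin. Their derivatives $\partial_s$ and $\partial_z^2$ converge in $L^1_{\rm loc}$ to the constants $V_t(t,x,i)$ and $V_{xx}(t,x,i)$. So the functions and their $z$-gradients converge locally uniformly, which is \eqref{eq:taylor}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ito}]
We use the following consequence of Krylov's estimate \cite[Section 2.2]{Kry}. Suppose that $\dd y=\rho\,\dd s$ and $\dd x=\beta\,\dd s+\Sigma\,\dd W$, where $W$ is a Brownian motion and $\rho\ge0,\beta,\Sigma$ are bounded and progressively measurable. Then, for every null set $\mathcal O\subset\R^{1+n}$,
\[
\int_0^\infty(\rho\det\Sigma\Sigma^\top)^{1/(n+1)}\one_{\mathcal O}(y,x)\,\dd s=0\qquad\text{a.s.}
\]
Let $y$ be the inverse of the clock $t+\int_0^t|b|\,\dd s+\sum_r\xi'^r(t)$, stopped at $T$. Run $X'$ in the new time, crossing each jump along a straight segment. In the filtration $\{\mathcal F_{y(s)}\}$, on an extension of the space, the resulting process has the above form with $\rho=\dot y\le1$ and $\Sigma=\sqrt\rho\,\sigma$. The weight in the integral is at least $c\rho$. Returning to the original time proves the first claim.

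To prove It\^o's formula, mollify $V$. The function and its gradient converge locally uniformly. The derivatives $V_t$ and $V_{xx}$ converge almost everywhere and locally boundedly. By the first claim, every term passes to the limit.

An immediate intervention gives $V(t,x,i)\le V(t,x+vG^r(i),i)+v\kappa^r(i)$ for $v\ge0$, and hence \eqref{eq:grad}. For \eqref{eq:hjb}, take a point where \eqref{eq:taylor} holds. Apply dynamic programming on $[t,t+\eps]$ with any constant regular control and no singular control. Divide by $\eps$ and let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
\emph{Step 1: $M$ is a martingale.} For a control $\mathsf c=(u',\xi')$ and a bounded Borel path $y$, let $X^{\mathsf c,y}$ solve the state equation with $y$ in place of $m$. Define
\begin{align*}
\ell(\mathsf c,y)={}&\int_0^T\big\{f(X^{\mathsf c,y},y,u',\alpha)+\lambda\cdot(\varphi(X^{\mathsf c,y})-y)\big\}\dd t+\int_{[0,T]}\kappa(\alpha)\cdot\dd\xi'\\
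&+h(X^{\mathsf c,y}(T),y(T),\alpha(T))+\mu\cdot\big(\varphi(X^{\mathsf c,y}(T))-y(T)\big).
\end{align*}
If $y$ is the mean-field term generated by $\mathsf c$, then $\E\ell(\mathsf c,y)=J(\mathsf c)$. The variable $\ell(\mathsf c,m)$ is the random frozen cost plus a constant. Let $\mathsf c^*=(u,\xi)$. By duality with \eqref{eq:adj}, the derivative of $\E\ell(\mathsf c^*,\cdot)$ at $m$ in a direction $\bar y$ is
\[
\int_0^T(\E[H_y]-\lambda)\cdot\bar y\,\dd t+(\E[h_y]-\mu)\cdot\bar y(T)=0 .
\]
Hence $\E\ell(\mathsf c^*,y)=J(\mathsf c^*)+O(\|y-m\|_\infty^2)$ as $y\to m$.

Fix $t\in(0,T)$. Suppose that the conditional frozen cost of $\mathsf c^*$ after time $t$ exceeds $V(t,X(t),\alpha(t))$ with positive probability. Then there are a control $\mathsf c'$ equal to $\mathsf c^*$ on $[0,t)$, a number $\delta>0$, and an event $E_0\in\mathcal F_t$ of positive probability, such that
\[
\E_t[\ell(\mathsf c',m)-\ell(\mathsf c^*,m)]\le-\delta\qquad\text{on }E_0 .
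\]
Shrink $E_0$ so that $\E_t[\sup|X^{\mathsf c',m}|^2+\sup|X|^2]$ is bounded on it. Since $\mathcal F_t$ is atomless, $E_0$ contains an event $E\in\mathcal F_t$ of any small probability $\theta$.

Let $\mathsf c$ equal $\mathsf c'$ on $E$ and $\mathsf c^*$ elsewhere, and let $y$ be its mean-field term. Compare $X^{\mathsf c,y}$ with $X^{\mathsf c,m}$, and then $X^{\mathsf c,m}$ with $X$. This gives
\[
|y(s)-m(s)|\le C\Big(\int_0^s|y-m|^2\dd v\Big)^{1/2}+C\theta ,
\]
so $\|y-m\|_\infty\le C\theta$. Replacing $m$ by $y$ therefore changes any state by a process whose supremum is $O(\theta)$ in $L^2$. By the Cauchy--Schwarz inequality and the choice of $E_0$,
\[
J(\mathsf c)=\E\ell(\mathsf c^*,y)+\E\big[\one_E(\ell(\mathsf c',y)-\ell(\mathsf c^*,y))\big]\le J(\mathsf c^*)-\delta\theta+O(\theta^{3/2}).
\]
This contradicts optimality. So the conditional remaining cost equals $V(t,X(t),\alpha(t))$, and $M$ is a martingale on $(0,T)$. Right-continuity extends this to $t=0$.

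\emph{Step 2: consequences.} Displace the state by $z$ at time $t$ and keep the control. The conditional remaining frozen cost is then at least $V(t,X(t)+z,\alpha(t))$, with equality at $z=0$. Its gradient at $z=0$ is $p(t)$, by duality with \eqref{eq:adj}. So $p(t)=V_x(t,X(t),\alpha(t))$. Both sides are right-continuous, so this holds for all $t$ simultaneously.

By It\^o's formula, $M$ is a local martingale plus three terms. The first is the time integral of the left side of \eqref{eq:hjb}, with $u(t)$ used in place of the infimum in $H^1$. The second is $\sum_r\int\Psi^r\dd\xi^{r,c}$. The third is the sum of the quantities
\[
V(t,X(t),\alpha(t))-V(t,X(t-),\alpha(t))+\kappa(\alpha(t))\cdot\Delta\xi(t).
\]
All three terms are nondecreasing, by Lemma \ref{lem:ito}. Since $M$ is a martingale, they vanish. The first gives equality in \eqref{eq:hjb}, and shows that $u(t)$ attains the infimum in $H^1$. The second shows that $\dd\xi^{r,c}$ is carried by $\CC^r$.

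Consider a jump of $\xi$ at a time $t\in(0,T)$, and let $i=\alpha(t)$. The function
\[
x\mapsto V(t,x+\Delta X(t),i)-V(t,x,i)+\kappa(i)\cdot\Delta\xi(t)
\]
is nonnegative and vanishes at $X(t-)$. By \eqref{eq:grad}, $\kappa^r(i)+G^r(i)\cdot V_x$ vanishes along the whole jump if $\Delta\xi^r(t)>0$. So $t\in\CC^r$ in that case. Differentiating the same function at its minimum gives $V_x(t,X(t),i)=V_x(t,X(t-),i)$.

It follows that $\pi_j(t)=V_x(t,X(t-),j)-p(t-)$ at every switch into $j$. Both sides are predictable, so they agree almost everywhere with respect to the compensator of these switches. This gives \eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zero}]
Let $\mathrm U(\eps)$ be the number of upcrossings of $[\eps/3,2\eps/3]$ by the semimartingale $|Y|$. Under some equivalent probability, $|Y|$ is a martingale plus a process of integrable variation \cite[Chapter IV]{Pro}. The upcrossing inequality shows that $\mathrm U(\eps)$ has mean $O(1/\eps)$ under that probability. Apply the Borel--Cantelli lemma along dyadic $\eps$. Almost surely, for every $\theta>0$,
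\begin{equation}\label{eq:up}
\mathrm U(\eps)=O(\eps^{-1-\theta})\qquad\text{as }\eps=2^{-j}\to0 .
\end{equation}

Let $\Lambda$ be the total variation measure of the finite variation part of $Y$. In case (ii), let $E$ be the set of zeros in the subinterval. We claim that in both cases, for every $\gamma>1/2$, there is a random $c>0$ such that
\begin{equation}\label{eq:osc}
\sup_{[s,t]}|Y|+\Lambda((s,t])\ge c(t-s)^\gamma\qquad\text{for all }s<t\text{ in }E .
\end{equation}

In case (i), $N$ is a time-changed Brownian motion. So for every $\theta<1/2$ there is a random $C$ with
\[
c(t-s)\le|N(t)-N(s)|\le C\Big((t-s)\sup_{[s,t]}|Y|^2\Big)^\theta .
\]
This gives \eqref{eq:osc} with $\gamma=1/(2\theta)-1/2$.

In case (ii), some component of $\int\eta\,\dd B$ has quadratic variation at least $c(t-s)$ on $[s,t]$. On a bounded time range, the oscillation of a Brownian motion over every interval of length $v$ is at least $cv^\gamma$, for a random $c>0$. This follows from the small ball estimate and the Borel--Cantelli lemma on dyadic intervals. The oscillation of $\int\eta\,\dd B$ on $[s,t]$ is at most $2\sup_{[s,t]}|Y|+\Lambda((s,t])$. This proves \eqref{eq:osc}.

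Now take points of $E$ at mutual distances at least $\delta$. Choose a dyadic $\eps$ between $c\delta^\gamma/4$ and $c\delta^\gamma/2$. Since $Y=0$ on $E$, \eqref{eq:osc} shows that between two consecutive points there is either an upcrossing or $\Lambda$-mass at least $\eps$. By \eqref{eq:up}, the number of points is $O(\delta^{-\gamma(1+\theta)})$. Let $\gamma\downarrow1/2$ and $\theta\downarrow0$. The upper box dimension of $E$ is at most $1/2$, and so is its Hausdorff dimension.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
Put $\phi(t,vG+z)=v-\chi(t,z)$ for $z\perp G$, and let $\Lambda=|b|\,\dd t+\sum_r\dd\xi^r$. Fix $\gamma\in(1/2,1)$ and a regime $i$. Let $E$ be the set of $t\in(0,T)$ such that $\phi(t,X(t))=0$, $\alpha=i$ near $t$, and $\Lambda([t-v,t])=O(v^\gamma)$ as $v\downarrow0$. By \eqref{eq:vitali}, and since $\gamma$ is arbitrary, it is enough to show that $\dim E\le1/2$.

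Choose integers $L>j_0\ge1/(2\gamma-1)$. For a small dyadic $\delta$, put $v_j=\delta^{j/L}$ and $l=\log(1/\delta)$. Then $v_j^\gamma\le v_{j+1}^{1/2}$ for $j\ge j_0$. For a grid point $t_*\in\delta\mathbb N\cap[v_{j_0},T]$, put $t_j=t_*-v_j$ and
\[
\Omega_j=\Big\{\big|\phi\big(t_*,X(t_j)+\sigma(i)(B(t_{j+1})-B(t_j))\big)\big|\le l\sqrt{v_{j+1}}\Big\},\qquad j_0\le j<L .
\]
Call the interval $[t_*,t_*+\delta)$ \emph{marked} if all these events occur.

Let $t\in E$, and let $[t_*,t_*+\delta)$ contain $t$. By L\'evy's modulus of continuity, for all small $\delta$,
\[
\big|X(t)-X(t_j)-\sigma(i)(B(t_{j+1})-B(t_j))\big|\le Cv_j^\gamma+C|B(t)-B(t_{j+1})|\le C\sqrt{l\,v_{j+1}} .
\]
Here $C$ may depend on $t$ and $\omega$, but not on $\delta$. By the Lipschitz property of $\phi$, the point $t$ lies in a marked interval for all small $\delta$.

The event $\Omega_j$ belongs to $\mathcal F_{t_{j+1}}$. Condition on $\mathcal F_{t_j}$ and on the component of the Gaussian increment orthogonal to $G$. The value of $\phi$ in the definition of $\Omega_j$ is then normal, with variance at least $cv_j$. So
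\[
\PP(\Omega_j\mid\mathcal F_{t_j})\le Cl\sqrt{v_{j+1}/v_j}.
\]
The product of these bounds telescopes. The expected number of marked intervals is therefore at most $Cl^L\delta^{-1/2-j_0/(2L)}$. Summing over dyadic $\delta$ gives $\dim E\le1/2+j_0/(2L)$ almost surely. Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
We use the notation of the proof of Theorem \ref{thm:structure}. Fix $t_0<t_1$ in $\mathcal T$. Let $\eta^\eps(z)$ and $\eta(z)$ be the Brownian integrands of $S^\eps$ and $S$.

\emph{Step 1: convergence of the integrands.} By Lemma \ref{lem:reg}, $S^\eps(0)\ge-C$. The positive parts of $S^\eps$ are bounded in $L^{3/2}$. So the submartingales $S^\eps$ and $S$ are bounded in $L^1$ at all stopping times in $[t_0,t_1]$, and their compensators on this interval have bounded means. These bounds are uniform in $\eps$ and in $|z|\le1$.

For $R>0$, choose a convex $C^2$ function $\phi\ge0$ with $\phi(0)=0$, $|\phi'|\le2R$, and $\phi''\ge1$ on $[-R,R]$. Apply It\^o's formula to $\phi(S^\eps-S)$. The jump terms are nonnegative. After localisation we obtain
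\[
\E\int_{t_0}^{t_1}\one_{\{|S^\eps-S|\le R\}}|\eta^\eps(z)-\eta(z)|^2\dd t\le CR .
\]
For almost every $(t,\omega)$, we have $S^\eps\to S$ uniformly in $z$. By Egorov's theorem, along a sequence $\eps\to0$ the convergence is also uniform in $(t,\omega)$ outside a set of arbitrarily small measure. Integrate the last inequality over $z$, let $\eps\to0$, and then let $R\downarrow0$. It follows that along a subsequence, for almost every $(t,\omega)$,
\begin{equation}\label{eq:etaconv}
\eta^\eps\to\eta\qquad\text{in }L^2(\{|z|\le1\}).
\end{equation}

\emph{Step 2: the limit is a gradient.} Fix such a $(t,\omega)$. For a function $\psi$ of $z$, write
\[
\delta_\eps\psi(z)=\eps^{-2}\big(\psi(\eps z)+\psi(-\eps z)-2\psi(0)\big).
\]
The function $\hat p(z)=V_x(t,X^z(t),\alpha(t))$ is differentiable at $0$, with derivative $PZ$. So for every smooth matrix function $\Sigma(z)$, uniformly in $|z|\le1$,
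\begin{equation}\label{eq:leib}
\delta_\eps(\Sigma\hat p)=\Sigma(0)\,\delta_\eps\hat p+2\,\Sigma'(0)[z]\,PZz+\Sigma''(0)[z,z]\,p+o(1).
\end{equation}

First take $\Sigma(z)=\sigma(X^z(t),u(t),\alpha(t))^\top$. By Lemma \ref{lem:ito}, $\eta^\eps=\delta_\eps(\Sigma\hat p)$. The product rule applied to \eqref{eq:S} gives
\[
\eta(z)=\Sigma(0)\big(Q[Zz,Zz,\cdot]+PZ^{(2)}[z,z]\big)+2\,\Sigma'(0)[z]\,PZz+\Sigma''(0)[z,z]\,p .
\]
By \eqref{eq:etaconv} and \eqref{eq:leib}, $\delta_\eps\hat p$ converges in $L^2$ to $Q[Zz,Zz,\cdot]+PZ^{(2)}[z,z]$.

Next take $\Sigma(z)=(\partial_zX^z(t))^\top$. Then $\Sigma\hat p$ is the gradient of $z\mapsto V(t,X^z(t),\alpha(t))$. So $\delta_\eps(\Sigma\hat p)$ is curl-free, and so is its $L^2$ limit. By \eqref{eq:leib}, this limit is
\[
Z^\top Q[Zz,Zz,\cdot]+\nabla_z\Big\{P\big[Zz,Z^{(2)}[z,z]\big]+\tfrac13\,p\cdot Z^{(3)}[z,z,z]\Big\}.
\]
Since $Z$ is invertible, the vector field $v\mapsto Q[v,v,\cdot]$ is curl-free. The form $Q$ is symmetric in its first two arguments, because $P$ is symmetric. The vanishing of the curl then says that it is symmetric in its last two arguments.
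\end{proof}

\end{document}
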